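\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\Js}{J^*_\infty}

\title{A Superexponentially Convergent Solution to Infinite Horizon Control Problems That Are Analytic Near the Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly finite horizon problems can approximate an infinite horizon optimal control problem for a discrete-time nonlinear system with $n$ states. We assume a stabilizable linearization and a coercive stage cost with a unique, nondegenerate minimum at the origin. The known approximation by a finite transfer followed by linear regulation converges, in general, no faster than exponentially. From the same linear-quadratic data we construct a problem with $T$ free input vectors and $O(T)$ stages. If the dynamics and cost are analytic near the origin, its value and the cost of its control have relative error $O(\exp(-\gamma T^{1+1/n}))$ on every sublevel set of the optimal cost. Here $\gamma$ is any prescribed positive number below a constant $2\kappa$ that is explicit in the regulator poles. For almost every set of poles, $2\kappa$ is the best constant for the cost of the control among affine input parametrizations of the same dimension that are chosen from the linear-quadratic data. If the optimal cost is finite everywhere, a state-dependent horizon gives a globally asymptotically stabilizing feedback.
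\end{abstract}

\begin{keywords}
Nonlinear control, Infinite horizon optimal control, Convergence rate, Fredholm determinant
\end{keywords}

\section{Introduction}

An infinite horizon optimal control problem is usually solved by truncation, so the size of the resulting program depends on how fast the truncation error decays. Mohamed, Goyal and Chakravorty \cite{MGC} optimize $T$ inputs, charge the Riccati cost at the final state, and then switch to the linear quadratic regulator (LQR). Their main theorem states that the resulting value tends to the optimal cost at each initial state, and it gives no rate. The error of that scheme can be exponential in $T$ and no smaller, even for scalar analytic problems (Section~\ref{sec:ex}). We show that two changes, both determined by the LQR poles, remove this barrier. The free inputs are passed through a fixed scalar filter, and the Riccati cost is replaced by a fixed linear combination of the last stage costs.

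One family of methods approximates the solution of Bellman's equation. Value iteration has stability and near-optimality guarantees for general nonlinear systems \cite{Granzotto}. Near an equilibrium the optimal cost can be expanded in a power series \cite{Albrekht,Krener}, and for scalar systems the error has recently been bounded exponentially in the truncation order \cite{Elias}. These methods need either a function on the state space or high derivatives of the model.

A second family solves a trajectory problem from the given state, as in model predictive control. Performance bounds follow from relaxed dynamic programming \cite{GR}, also when the terminal cost is a simulated finite tail \cite{KA}. The convergence result of \cite{MGC} was extended, again without a rate, to nonholonomic and discounted problems in \cite{MGC2}. The closest quantitative work is that of Kunisch and Pfeiffer \cite{KP}. For continuous-time bilinear systems and small initial states, they show that a Taylor terminal penalty of fixed order gives an error exponential in the horizon, with an exponent that grows with the order. Optimizing a correction to a stabilizing gain is standard \cite{RKR}, as is expanding inputs in decaying basis functions \cite{Wang,MD}. In particular, \cite{MD} notes that the LQR modes are an exact basis for unconstrained linear-quadratic problems. We know of no earlier bound for nonlinear problems that is faster than exponential in the horizon when the terminal ingredients use only linear-quadratic data.

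Our main tool comes from dynamical systems. The filter is the reciprocal of the Fredholm determinant of a composition operator. The decay $\exp(-\gamma t^{1+1/n})$ of the coefficients of such determinants goes back to Ruelle \cite{Ruelle} and Fried \cite{Fried}; see \cite{BJ} for explicit bounds. The terminal weights are a form of Richardson extrapolation \cite{Sidi}, and the lower bounds use standard arguments of information-based complexity \cite{TWW}.

The main contribution is Theorem~\ref{thm:main}. For a stabilizable linearization, a coercive nondegenerate cost, and data analytic near the origin, it gives relative error $\epsilon$ with $O((\log\frac1\epsilon)^{n/(n+1)})$ stages and variables. An exponentially convergent scheme needs order $\log\frac1\epsilon$. The bound is uniform on sublevel sets of the optimal cost, which need not be smooth, and it allows constraints that are inactive near the origin. Theorem~\ref{thm:lower} shows that, for almost all LQR spectra, both the exponent and its constant are optimal among affine input parametrizations chosen from the linear-quadratic data. Section II states the problem, Section III contains the construction and proofs, and Section IV compares the schemes on examples.

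\section{Preliminaries}

For $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$, the infinite horizon problem is
\begin{equation}\label{eq:IH}
\Js(x)=\inf_{\{u_t\}}\sum_{t=0}^\infty c(x_t,u_t),\quad x_{t+1}=f(x_t,u_t),
\end{equation}
with $x_0=x$. The approximation studied in \cite{MGC} is
\begin{equation}\label{eq:old}
J^T_\infty(x)=\min_{\{u_t\}}\sum_{t=0}^{T-1}c(x_t,u_t)+x_T'Px_T,
\end{equation}
where $P$ solves the Riccati equation of the linearized problem. Theorem 1 of \cite{MGC} states that $J^T_\infty(x)\to\Js(x)$. Our proofs do not use that result.

We identify a sequence $s=(s_t)_{t\ge0}$ with the power series $\sum_t s_tz^t$, and $[\,\cdot\,]_t$ denotes the coefficient of $z^t$. Products of sequences are products of series unless they are called termwise. We write $\|\cdot\|_1,\|\cdot\|_2$ for the $\ell^1,\ell^2$ norms and $S$ for the shift, $(Ss)_t=s_{t+1}$. For a multi-index $\alpha$, $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ and $|\alpha|=\sum_i|\alpha_i|$. Finally, $\mathcal X_E=\{x:\Js(x)\le E\}$ for $E<\infty$.

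\section{Solution to the Infinite Horizon Optimal Control Problem}

The following two assumptions hold throughout.

\begin{assumption}\label{as:1}
The map $f$ is continuous and $f(0,0)=0$. The cost $c:\mathbb R^{n+p}\to[0,\infty]$ vanishes exactly at the origin, and $\{c\le E\}$ is compact for every $E<\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
Near the origin, $f$ and $c$ are of class $C^3$. The quadratic part $c_2$ of $c$ is positive definite, and the linearization $(A,B)$ of $f$ is stabilizable.
\end{assumption}

The value $c=\infty$ can encode closed state and input constraints. Positive definite quadratic costs, for which the proofs of \cite{MGC} are written, meet all the conditions on $c$.

The Riccati equation for $(A,B,c_2)$ gives matrices $P\succ0$, $W\succ0$ and $K$ such that $L=A+BK$ has spectral radius $\rho<1$ and
\begin{multline}\label{eq:ric}
c_2(x,Kx+v)+(Lx+Bv)'P(Lx+Bv)\\=x'Px+v'Wv.
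\end{multline}
We call $v_t=u_t-Kx_t$ the \emph{correction}. Put
\[
\Phi(x,v)=f(x,Kx+v),\qquad \psi(x,v)=c(x,Kx+v),
\]
and let $J(x,v)$ be the infinite horizon cost of a correction sequence $v$ from $x$. By the assumptions, there is $a>0$ with
\begin{equation}\label{eq:coer}
\psi(x,v)\ge a\min\{1,|x|^2+|v|^2\}.
\end{equation}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L$, with multiplicity. With $\alpha$ ranging over $\mathbb N_0^n$, define
\[
d(z)=\prod_{|\alpha|\ge2}(1-\lambda^\alpha z),\quad
d_k(z)=\prod_{2\le|\alpha|\le k}(1-\lambda^\alpha z).
\]
The product $d_k$ has $m_k=\binom{n+k}{n}-n-1$ factors, and $d_1=1$. The function $d$ is entire. The series $d^{\pm1}$ and $d_k^{\pm1}$ are real, and their $\ell^1$ norms are all at most $\prod_{|\alpha|\ge2}(1-\rho^{|\alpha|})^{-1}<\infty$. Logarithmic differentiation shows that $h=1/d$ is given by $h_0=1$ and
\[
t\,h_t=\sum_{i=1}^t\Big(\frac1{\det(I-L^i)}-1-\operatorname{tr}L^i\Big)h_{t-i}.
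\]
We also need the functional
\[
\mathcal Q_k(s)=\frac1{d_k(1)}\sum_{t=0}^{m_k-1}[d_ks]_t .
\]
It is a fixed linear combination of $s_0,\dots,s_{m_k-1}$, and it is bounded on $\ell^1$ uniformly in $k$.

\begin{definition}\label{def:FH}
Fix an integer $b\ge2$. For $T\ge2$ put $k=\lceil T^{1/n}\rceil$ and $\tau=(b+2)T$. Given $\theta=(\theta_0,\dots,\theta_{T-1})\in\mathbb R^{pT}$, apply the correction $v=\theta/d$ from $x_0=x$, that is,
\begin{equation}\label{eq:policy}
u_t=Kx_t+\sum_{i=0}^{\min(t,T-1)}h_{t-i}\theta_i .
\end{equation}
With $s_t=c(x_t,u_t)$, set
\[
\hat J^T(x,\theta)=\sum_{t=0}^{\tau-1}s_t+\mathcal Q_k(S^\tau s).
\]
The \emph{filtered finite horizon problem} is
\begin{equation}\label{eq:FH}
\hat J^T(x)=\min\big\{\hat J^T(x,\theta):\|\theta\|_1\le T,\ |x_{2T}|\le 1/T\big\}.
\end{equation}
\end{definition}

This problem has $pT$ variables and $\tau+m_k=(b+2+1/n!+o(1))T$ stages. Lemma~\ref{lem:rel} shows that, for large $T$, the stage costs entering $\mathcal Q_k$ are finite at every feasible $\theta$.

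For $q\in(0,1)^n$ let
\[
\kappa(q)=\frac n{n+1}\Big(n!\prod_{i=1}^n\log\frac1{q_i}\Big)^{1/n}.
\]
Put $\kappa=\kappa(|\lambda_1|,\dots,|\lambda_n|)$, or $\kappa=\infty$ if $L$ is singular. We treat two levels of regularity together.

\begin{definition}\label{def:cases}
In the \emph{analytic case}, $f$ and $c$ are real analytic near the origin, $0<\gamma<2\kappa$, the integer $b$ satisfies $b\log(1/\rho)>3\gamma$, and
\[
\varepsilon_T=\exp(-\gamma T^{1+1/n}).
\]
We then fix $\sigma\in(\rho,1)$ with $b\log(1/\sigma)>3\gamma$. In the \emph{smooth case}, $f$ and $c$ are $C^{j+1}$ near the origin for some $j\ge2$, $\sigma\in(\rho,1)$ is arbitrary, and
\[
\varepsilon_T=\sigma^{2jT}.
\]
\end{definition}

In both cases $\sum_{t\ge T}\varepsilon_t=O(\varepsilon_T)$. Constants $C$ below may depend on the data, on $b,\gamma,j,\sigma$ and on $E$. They never depend on $T$, $k$, the time or the initial state.

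\subsection{Heuristic Idea}

This paragraph is motivation only. Near the origin, the optimal correction is a function of the state that vanishes to second order, and the state decays with the modes $\lambda_i^t$. The correction should therefore be a superposition of the modes $(\lambda^\alpha)^t$ with $|\alpha|\ge2$. The amplitudes depend on the nonlinear terms, but the modes do not. Switching to the LQR at time $T$ discards all of them, and the slowest sets the error. Multiplication by $d$ cancels every mode, so much less should be lost by truncating $dv$. The stage costs contain the same modes, and $\mathcal Q_k$ sums those with $|\alpha|\le k$ exactly. Its weights can be negative, so we must also prove that the minimization cannot exploit them.

\subsection{Optimality of the Filtered Finite Horizon Problem}

Choose a norm $|\cdot|_*$ on $\mathbb C^n$ in which $L$ has norm less than $\sigma$. For some $\sigma_1<\sigma$ and all small arguments,
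\begin{equation}\label{eq:iss}
|\Phi(x,v)-\Phi(y,w)|_*\le\sigma_1|x-y|_*+C|v-w|.
\end{equation}
If $\Phi$ is analytic, this holds for small complex arguments too. The first lemma is a version of the classical local theory \cite{Albrekht,Krener}.

\begin{lemma}\label{lem:local}
There are a bounded neighborhood $\Omega$ of the origin, a number $r>0$ and a map $g(y)=O(|y|^2)$, analytic or $C^j$ according to the case, with the following properties. The map $F(y)=\Phi(y,g(y))$ sends $\Omega$ into itself, and its iterates satisfy $|F^t(y)|\le C\sigma^t|y|$. From $y\in\Omega$ the unique optimal correction is $v_t^*(y)=g(F^t(y))$. Moreover, $\Js(y)\le C|y|^2$, and
\begin{equation}\label{eq:quad}
J(y,v)\le\Js(y)+C\|v-v^*(y)\|_2^2
\end{equation}
whenever $\|v-v^*(y)\|_2\le r$.
\end{lemma}

\begin{proof}
The supremum norm is dominated by the $\ell^2$ norm, and $\psi$ vanishes to second order. Hence termwise application of $\Phi$, and the functional $\sum_t\psi(x_t,v_t)$, are analytic or $C^{j+1}$ near zero in $\ell^2$. Since $\rho<1$, the implicit function theorem solves the state equation in $\ell^2$ for small $(y,v)$. So $J$ has the same regularity near zero in $\mathbb R^n\times\ell^2$.

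By \eqref{eq:ric}, the quadratic part of $J$ is $y'Py+\sum_tv_t'Wv_t$. Thus $J$ is strongly convex in $v$ on a small ball, with bounded Hessian. A second application of the implicit function theorem gives a unique critical point $v^*(y)=O(|y|^2)$ in this ball, analytic or $C^j$ in $y$.

We have $J(y,0)\le C|y|^2$. For small $y$, \eqref{eq:coer} therefore places every $v$ with $J(y,v)\le J(y,0)$ in the ball. So $v^*(y)$ is the unique global minimizer, and Taylor's theorem gives \eqref{eq:quad}. Set $g=v_0^*$. Then $DF(0)=L$, so a small $|\cdot|_*$-ball serves as $\Omega$. The formula for $v_t^*$ is the principle of optimality.
\end{proof}

An optimal trajectory exists from every $x\in\mathcal X_E$. Indeed, the stages of a minimizing sequence lie in a compact set, and a diagonal subsequence and Fatou's lemma apply. Along any optimal trajectory, \eqref{eq:coer} and compactness of $\{c\le E\}$ give
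\begin{equation}\label{eq:apriori}
|x_t^*|^2+|v_t^*|^2\le C\Js(x).
\end{equation}
Each stage outside $\Omega$ costs at least a fixed amount. Hence there is $t_0$, depending only on $E$ and the data, with $x^*_t\in\Omega$ for all $t\ge t_0$.

The next estimate is of a standard type; compare \cite{BJ}.

\begin{lemma}\label{lem:count}
Let $q\in(0,1)^n$, and list the numbers $q^\alpha$, $|\alpha|\ge2$, as $q_{(1)}\ge q_{(2)}\ge\cdots$. Then $\log(1/q_{(t)})=O(t^{1/n})$ and
\begin{equation}\label{eq:prod}
\prod_{i\le t}q_{(i)}=\exp\big(-(\kappa(q)+o(1))t^{1+1/n}\big).
\end{equation}
If $G$ is entire and $|G(z)|\le\prod_i(1+q_{(i)}|z|)$, then $|[G]_t|\le C^t\prod_{i\le t}q_{(i)}$, where $C$ depends only on $q$.
\end{lemma}

\begin{proof}
Counting lattice points in a simplex gives
\[
N(\ell):=\#\{i:q_{(i)}\ge e^{-\ell}\}\sim\frac{\ell^n}{n!\prod_i\log(1/q_i)} .
\]
Hence $\log(1/q_{(t)})\sim(1+1/n)\kappa(q)t^{1/n}$, and summation gives \eqref{eq:prod}. For $t\ge1$, apply Cauchy's estimate on $|z|=e^\ell=1/q_{(t)}$:
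\[
|[G]_t|\le\prod_{i\le t}(2q_{(i)})\cdot\exp\Big(e^\ell\sum_{i>t}q_{(i)}\Big).
\]
The exponent is at most $\sum_{i\ge0}e^{-i}N(\ell+i+1)=O(t)$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $x\in\mathcal X_E$, let $v^*$ be any optimal correction from $x$, and put $\theta^*=dv^*$. Then $|\theta_t^*|^2\le C\varepsilon_t\Js(x)$ for all $t$.
\end{lemma}

\begin{proof}
Put $y=x^*_{t_0}$ and $w_t=g(F^t(y))$. Then
\begin{equation}\label{eq:split}
\theta^*=d\sum_{t<t_0}v_t^*z^t+z^{t_0}dw .
\end{equation}
We treat each component of $g$ separately.

Let $\mathcal U\phi=\phi\circ F$. Followed by truncation at degree $k$, this operator defines a matrix $U_k$ on the span of the monomials of degrees $2,\dots,k$. The matrix is block triangular with respect to degree, and its diagonal blocks are composition with $L$. Its characteristic polynomial is therefore
\[
D_k(X)=\prod_{2\le|\alpha|\le k}(X-\lambda^\alpha),
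\]
and $\det(I-zU_k)=d_k(z)$. For every sequence $s$,
\begin{equation}\label{eq:shift}
(D_k(S)s)_t=[d_ks]_{t+m_k}.
\end{equation}

\emph{Smooth case.} By the Cayley--Hamilton theorem, the $C^j$ function $D_{j-1}(\mathcal U)g$ has zero Taylor polynomial of degree $j-1$. Evaluating it at $F^t(y)$ and using \eqref{eq:shift} gives $|[d_{j-1}w]_t|\le C|y|\sigma^{jt}$; for the first $m_{j-1}$ coefficients this bound is immediate. Multiplication by the entire function $d/d_{j-1}$ preserves the bound. Since $d$ is entire, \eqref{eq:split} and \eqref{eq:apriori} give the claim.

\emph{Analytic case.} Choose $q_i\in(|\lambda_i|,1)$ with $2\kappa(q)>\gamma$. Let $\|\phi\|$ denote the sum of the absolute values of the Taylor coefficients of $\phi$. This norm is submultiplicative. Choose complex linear coordinates in which $L$ is triangular with small off-diagonal entries, and then rescale to make the nonlinear terms small. In these coordinates $\|F_i\|\le q_i$ and $\|g\|<\infty$. Hence column $\alpha$ of $U_k$ has $\ell^1$ norm at most $q^\alpha$. By increasing $t_0$ we may assume $|y|_\infty\le1/2$. If $y=0$ then $w=0$, so suppose $y\ne0$.

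Let $g_k$ be the column of Taylor coefficients of $g$ of degrees $2,\dots,k$, and let $e_y$ be the corresponding row $(y^\alpha)$. Then
\begin{align*}
G_k(z)&:=d_k(z)\,e_y(I-zU_k)^{-1}g_k\\
&=-\det\begin{pmatrix}I-zU_k&g_k\\ e_y&0\end{pmatrix}
\end{align*}
is a polynomial. Take the factor $2|y|_\infty$ out of the last row, which leaves entries of modulus at most $2^{-|\alpha|}$. A determinant is bounded by the product of the $\ell^1$ norms of its columns, so
\begin{align*}
|G_k(z)|&\le2|y|_\infty\|g\|\prod_{|\alpha|\ge2}(1+2^{-|\alpha|}+q^\alpha|z|)\\
&\le C|y|\prod_{|\alpha|\ge2}(1+q^\alpha|z|),
\end{align*}
uniformly in $k$.

The number $e_yU_k^tg_k$ is the Taylor polynomial of degree $k$ of $g\circ F^t$, evaluated at $y$. Since $\|g\circ F^t\|\le\|g\|$, it tends to $w_t$ as $k\to\infty$. Hence $[G_k]_t\to[dw]_t$, and Lemma~\ref{lem:count} yields
\[
|[dw]_t|\le C|y|\exp\big(-(\kappa(q)+o(1))t^{1+1/n}\big).
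\]
Lemma~\ref{lem:count} bounds the coefficients of $d$ in the same way. Now use \eqref{eq:split} and \eqref{eq:apriori}. The strict inequality $2\kappa(q)>\gamma$ absorbs the $o(1)$ term and the shifts by at most $t_0$.
\end{proof}

We turn to the terminal weights. Let $\mathcal E_k=\ker D_k(S)$, so that $\{0\}=\mathcal E_1\subset\mathcal E_2\subset\cdots$. For vector sequences, membership is meant componentwise. By \eqref{eq:shift}, $s\in\mathcal E_k$ exactly when $d_ks$ is a polynomial of degree less than $m_k$. Evaluation at $z=1$ gives
\begin{equation}\label{eq:exact}
\mathcal Q_k(s)=\sum_{t\ge0}s_t\qquad(s\in\mathcal E_k).
\end{equation}

\begin{lemma}\label{lem:tail}
Suppose that $\Phi$ and $\psi$ are analytic near the origin. There are $r_1,C>0$ with the following property. Let $v=\sum_{i\ge2}v^{(i)}$ with $v^{(i)}\in\mathcal E_i$, let $R>1$, and suppose
\[
\eta:=R|y|+\sum_{i\ge2}R^i\|v^{(i)}\|_1\le r_1 .
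\]
Then the stage costs $s$ produced by $v$ from $y$ satisfy
\[
\Big|\sum_{t\ge0}s_t-\mathcal Q_k(s)\Big|\le C\eta^2R^{-k}\qquad(k\ge1).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic polynomial of $L$, and put $\mathcal E_i^+=\ker\chi(S)D_i(S)\supset\mathcal E_i$. We first show that, for $i,l\ge1$, termwise products of elements of $\mathcal E_i^+$ and $\mathcal E_l^+$ lie in $\mathcal E_{i+l}$.

Let $I_i(\mu)=\{\alpha:1\le|\alpha|\le i,\ \lambda^\alpha=\mu\}$. The space $\mathcal E_i^+$ is spanned by the sequences $t^m\mu^t$ with $\mu\ne0$ and $m<\#I_i(\mu)$, together with the sequences that vanish for $t\ge\#I_i(0)$. Nonempty finite sets $I,I'\subset\mathbb Z^n$ satisfy $\#(I+I')\ge\#I+\#I'-1$, as one sees by ordering them lexicographically. So if $I_i(\mu)$ and $I_l(\mu')$ are nonempty, $\mu\mu'$ is a root of $D_{i+l}$ of multiplicity at least $\#I_i(\mu)+\#I_l(\mu')-1$. This covers the product of two sequences of the first kind. Adding a fixed unit multi-index to $I_i(0)$ shows that $0$ has multiplicity at least $\#I_i(0)$ in $D_{i+l}$, and likewise at least $\#I_l(0)$. This covers the remaining products.

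For complex $|\zeta|<R$, let $x(\zeta)$ and $s(\zeta)$ be the states and stage costs produced by the correction $\sum_i\zeta^iv^{(i)}$ from $\zeta y$. If $r_1$ is small, \eqref{eq:iss} shows that each term is well defined and holomorphic in $\zeta$, with $\|x(\zeta)\|_1\le C\eta$ and $\|s(\zeta)\|_1\le C\eta^2$.

Let $x^{(i)}$ and $s^{(i)}$ be the coefficients of $\zeta^i$. We have $x^{(0)}=0$ and $x^{(1)}_t=L^ty$, so $x^{(1)}\in\mathcal E_1^+$. For $i\ge2$,
\[
Sx^{(i)}=Lx^{(i)}+Bv^{(i)}+N^{(i)},
\]
where $N^{(i)}$ is a finite linear combination of termwise products of two or more components of the $x^{(l)}$ and $v^{(l)}$, with orders adding up to $i$. If $x^{(l)}\in\mathcal E_l^+$ for all $l<i$, then $N^{(i)}\in\mathcal E_i$. The sequence $w=D_i(S)x^{(i)}$ then satisfies $Sw=Lw$, so $\chi(S)w=0$. By induction, $x^{(i)}\in\mathcal E_i^+$ for all $i$. Since $\psi$ vanishes to second order, $s^{(0)}=0$ and $s^{(i)}\in\mathcal E_i$ for $i\ge1$.

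The function $\sum_ts_t(\zeta)-\mathcal Q_k(s(\zeta))$ is a bounded pointwise limit of holomorphic functions. It is therefore holomorphic, its Taylor coefficients can be computed termwise, and its modulus is at most $C\eta^2$. By \eqref{eq:exact}, its coefficients of orders $0,\dots,k$ vanish. The Schwarz lemma at $\zeta=1$ completes the proof.
\end{proof}

The next lemma shows that the objective in \eqref{eq:FH} is accurate on the whole feasible set.

\begin{lemma}\label{lem:rel}
For all large $T$, every $x$, and every $\theta$ feasible in \eqref{eq:FH}, the trajectory stays near the origin from time $2T$ on. The numbers $\hat J^T(x,\theta)$ and $J(x,\theta/d)$ are either both $+\infty$, or both finite with
\[
|\hat J^T(x,\theta)-J(x,\theta/d)|\le\varepsilon_TJ(x,\theta/d).
\]
\end{lemma}

\begin{proof}
Put $v=\theta/d$, $\delta=|x_{2T}|+\|\theta\|_1\le T+1$, and $\omega=\sigma^{bT}$.

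\emph{Step 1: decay.} Let $i\ge1$ and $|z|\le\sigma^{-i}$. For $|\alpha|>i$ we have $|\lambda^\alpha z|\le(\rho/\sigma)^{|\alpha|}$. Hence $d_i/d$ is holomorphic and bounded on this disc, uniformly in $i$. Cauchy's estimate for $d_iv=\theta d_i/d$ gives
\begin{equation}\label{eq:div}
|[d_iv]_t|\le C\delta\sigma^{i(t-T)},
\end{equation}
with $C$ independent of $i$. The case $i=1$ shows that $\sup_{t\ge2T}|v_t|=O(T\sigma^T)$. Since $|x_{2T}|\le1/T$, inequality \eqref{eq:iss} applies at all times $t\ge2T$ once $T$ is large. The trajectory stays near the origin, and
\begin{equation}\label{eq:state}
|x_t|+|v_t|\le C\delta\sigma^{t-2T}\qquad(t\ge2T).
\end{equation}
Thus the cost after time $\tau$ is finite. The first $\tau$ stage costs are common to $\hat J^T$ and $J$, so it remains to bound
\[
\Delta=\Big|\sum_{t\ge\tau}s_t-\mathcal Q_k(S^\tau s)\Big| .
\]

\emph{Step 2: decomposition.} Put $y=x_\tau$ and $\bar v=S^\tau v$. By \eqref{eq:state}, $|y|\le C\delta\omega$. Let $\Pi_i\bar v$ be the element of $\mathcal E_i$ with the same first $m_i$ terms as $\bar v$. By \eqref{eq:shift},
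\[
d_i(\bar v-\Pi_i\bar v)=z^{m_i}D_i(S)\bar v .
\]
The term of index $t$ in $D_i(S)\bar v$ is $[d_iv]_{t+\tau+m_i}$. So \eqref{eq:div} and the uniform bound on $\|1/d_i\|_1$ give $\|\bar v-\Pi_i\bar v\|_1\le C\delta\omega^i$. Since $\Pi_1=0$, we obtain $\bar v=\sum_{i\ge2}v^{(i)}$ with
\[
v^{(i)}=(\Pi_i-\Pi_{i-1})\bar v\in\mathcal E_i,\quad\|v^{(i)}\|_1\le C\delta\omega^{i-1}.
\]
For $R=\omega^{-1/3}$, the quantity $\eta$ of Lemma~\ref{lem:tail} is at most $C\delta\omega^{1/3}$, which tends to zero.

\emph{Step 3: the tail error.} In the analytic case, Lemma~\ref{lem:tail} gives
\[
\Delta\le C\delta^2\omega^{k/3}\le C\delta^2\exp\Big(-\frac b3T^{1+1/n}\log\frac1\sigma\Big).
\]
In the smooth case, replace $\Phi$ and $\psi$ by their Taylor polynomials of degree $j$, keeping $y$ and $\bar v$. Both trajectories from $y$ are $O(\delta\omega\sigma^t)$. By \eqref{eq:iss} and Taylor's theorem, their stage cost sequences differ by at most $C(\delta\omega)^{j+1}$ in $\ell^1$. Lemma~\ref{lem:tail} applies to the polynomials, so
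\[
\Delta\le C\delta^2\big(\omega^{k/3}+T^{j-1}\omega^{j+1}\big).
\]
Here $\omega\le\sigma^{2T}$ and $k\to\infty$. In both cases, therefore, $\Delta\le\delta^2\,o(\varepsilon_T/T^2)$, uniformly in $x$ and $\theta$.

\emph{Step 4: normalization.} It suffices to show that $\delta^2\le CT^2J(x,v)$. This is clear if $J(x,v)\ge a$. Otherwise \eqref{eq:coer} gives $|x_{2T}|^2+\|v\|_2^2\le J(x,v)/a$, and $\|\theta\|_1\le\sqrt T\|d\|_1\|v\|_2$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, together with either case of Definition~\ref{def:cases}. For every $E<\infty$ there are $C$ and $T_0$ such that, for all $T\ge T_0$ and $x\in\mathcal X_E$, problem \eqref{eq:FH} has a minimizer, and every minimizer $\hat\theta$ satisfies
\begin{align}
|\hat J^T(x)-\Js(x)|&\le C\varepsilon_T\Js(x),\label{eq:val}\\
0\le J(x,\hat\theta/d)-\Js(x)&\le C\varepsilon_T\Js(x).\label{eq:reg}
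\end{align}
In particular, if the data are analytic near the origin, $L$ is nonsingular and $b\log(1/\rho)\ge6\kappa$, both relative errors are at most $\exp(-(2\kappa-o(1))T^{1+1/n})$.
\end{theorem}

\begin{proof}
Take $v^*$ and $\theta^*$ as in Lemma~\ref{lem:decay}. Let $\tilde\theta$ consist of the first $T$ terms of $\theta^*$, and put $\tilde v=\tilde\theta/d$. Then $\tilde v_t=v_t^*$ for $t<T$, and
\[
\|\tilde v-v^*\|_2^2\le\|1/d\|_1^2\sum_{t\ge T}|\theta^*_t|^2\le C\varepsilon_T\Js(x).
\]
The two trajectories agree up to the state $x_T^*$, which lies in $\Omega$ and is $O(\sigma^T)$ for large $T$. Applying \eqref{eq:quad} at that state gives
\[
J(x,\tilde v)\le(1+C\varepsilon_T)\Js(x).
\]
Also $\|\tilde\theta\|_1\le C$, and \eqref{eq:iss} gives $|\tilde x_{2T}|\le C(\sigma^{2T}+\sqrt{\varepsilon_T})$. So $\tilde\theta$ is feasible for large $T$.

The feasible set is compact. On it, the first $\tau$ stage costs are lower semicontinuous in $\theta$. The remaining ones are continuous, because their arguments are near the origin. Hence a minimizer $\hat\theta$ exists. By Lemma~\ref{lem:rel},
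\begin{align*}
(1-\varepsilon_T)\Js(x)&\le(1-\varepsilon_T)J(x,\hat\theta/d)\le\hat J^T(x)\\
&\le(1+\varepsilon_T)J(x,\tilde v)\le(1+C\varepsilon_T)\Js(x).
\end{align*}
This proves \eqref{eq:val} and \eqref{eq:reg}. Under the conditions of the last assertion, the same $b$ is admissible for every $\gamma<2\kappa$.
\end{proof}

No nonresonance condition is needed, and $L$ need not be diagonalizable. If $c$ is finite and continuous and every state can be steered arbitrarily close to the origin, as in \cite{MGC}, then $\Js$ is locally bounded: a control that steers $x$ into the interior of $\Omega$ does so for nearby states too. The bounds are then uniform on every compact set.

\subsection{A Globally Stabilizing Feedback}

As in \cite{MGC}, global stability comes from letting the horizon depend on the state. The proof is the relaxed dynamic programming argument of \cite{GR}.

\begin{corollary}\label{cor:gas}
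In the setting of Theorem~\ref{thm:main}, let $\Js$ be finite everywhere and let $0<\beta<1$. There are thresholds $T_\beta(E)$ with the following property. At each $x$, choose any $E\ge\Js(x)$ and $T\ge T_\beta(E)$, solve \eqref{eq:FH}, and set $\pi(x)=Kx+\hat\theta_0$. Then
\begin{equation}\label{eq:clf}
\Js(f(x,\pi(x)))\le\Js(x)-\beta\,c(x,\pi(x)).
\end{equation}
Under $\pi$ the origin is globally asymptotically stable, and the closed-loop cost is at most $\Js(x)/\beta$.
\end{corollary}

\begin{proof}
The first input of \eqref{eq:policy} is $\pi(x)$, so \eqref{eq:reg} gives
\[
c(x,\pi(x))+\Js(f(x,\pi(x)))\le(1+C\varepsilon_T)\Js(x).
\]
On $\mathcal X_E$, Lemma~\ref{lem:local} gives $\Js(x)\le C\min\{1,|x|^2\}$, and then \eqref{eq:coer} gives $\Js(x)\le Cc(x,\pi(x))$. Hence \eqref{eq:clf} holds for large $T$. Summing it along the closed loop proves the cost bound. That bound and \eqref{eq:coer} imply $x_t\to0$. They also give $\sum_t|x_t|^2\le C|x|^2$ for small $x$, which is Lyapunov stability.
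\end{proof}

\subsection{Sharpness of the Rate}

Call $L$ \emph{Diophantine} if it is nonsingular and there are $a_0,a_1>0$ with
\[
|1-\lambda^\nu|\ge a_0|\nu|^{-a_1}\qquad(\nu\in\mathbb Z^n\setminus\{0\}).
\]
Its eigenvalues are then distinct. For $n=1$ every nonzero stable $L$ qualifies. In general the condition holds for almost every spectrum with a prescribed number of real eigenvalues. Indeed, within a compact set of nonzero moduli and arguments, the set where $|1-\lambda^\nu|<|\nu|^{-n-1}$ has measure $O(|\nu|^{-n-1})$. The Borel--Cantelli lemma applies, and each equation $\lambda^\nu=1$ defines a null set.

Fix $(A,B,c_2)$ with $L$ Diophantine, and fix a state $x$ with a nonzero component along each eigenvector of $L$. For a real entire map $g(y)=O(|y|^2)$, consider
\begin{equation}\label{eq:family}
\begin{aligned}
f(y,u)&=Ay+B(u-g(y)),\\
c(y,u)&=c_2(y,u-g(y)).
\end{aligned}
\end{equation}
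All these problems satisfy Assumptions~\ref{as:1} and~\ref{as:2} and have the same linear-quadratic data.

With $e_t=v_t-g(x_t)$, the dynamics are $x_{t+1}=Lx_t+Be_t$, and \eqref{eq:ric} shows that a finite cost equals $x'Px+\sum_te_t'We_t$. Thus $\Js(x)=x'Px$ and $v_t^*=g(L^tx)$. Suppose the excess cost is at most $1$. The states then differ from $(L^tx)$ by at most $C\|e\|_2$ in $\ell^2$, and so stay in a fixed ball. It follows that $\|v-v^*\|_2\le C\|e\|_2$. Therefore
\begin{equation}\label{eq:growth}
J(x,v)-\Js(x)\ge\min\{1,a_2\|v-v^*\|_2^2\},
\end{equation}
where $a_2>0$ depends on $g$ only through a Lipschitz bound on that ball.

Write $g_\xi(y)=\sum_{|\alpha|\ge2}\xi_\alpha y^\alpha/|\alpha|!$. For scalar coefficients $\xi\in\ell^2$, define $M_N\xi=(g_\xi(L^tx))_{t<N}\in\mathbb R^N$.

\begin{lemma}\label{lem:sv}
There are numbers $\varsigma_N=\exp(-(\kappa+o(1))N^{1+1/n})$ such that $\|M_N'w\|_2\ge\varsigma_N|w|$ for all $w\in\mathbb R^N$.
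\end{lemma}

\begin{proof}
Put $\Lambda(\phi)=\sum_{t<N}w_t\phi(L^tx)$. On monomials of degree at least two, $|\Lambda(y^\alpha)|\le|\alpha|!\,\|M_N'w\|_2$. Choose complex linear forms $\phi_i$ with $\phi_i\circ L=\lambda_i\phi_i$ and $\phi_i(x)=1$. Then $\Lambda(\phi^\alpha)=w(\lambda^\alpha)$, where $w(z)=\sum_tw_tz^t$. Expanding $\phi^\alpha$ in monomials gives
\[
|w(\lambda^\alpha)|\le C^{|\alpha|}|\alpha|!\,\|M_N'w\|_2 .
\]
Let $\mu_1,\dots,\mu_N$ be the $N$ numbers $\lambda^\alpha$, $|\alpha|\ge2$, of largest modulus. By Lemma~\ref{lem:count}, their degrees $|\alpha|$ are $O(N^{1/n})$. The Diophantine condition then gives $|\mu_l-\mu_i|\ge N^{-C}|\mu_i|$ for $l\ne i$. By Lagrange interpolation,
\begin{align*}
|w|&\le\sum_{l=1}^N|w(\mu_l)|\prod_{i\ne l}\frac{1+|\mu_i|}{|\mu_l-\mu_i|}\\
&\le e^{O(N\log N)}\,\|M_N'w\|_2\prod_{i=1}^N|\mu_i|^{-1}.
\end{align*}
The claim follows from \eqref{eq:prod} with $q_i=|\lambda_i|$.
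\end{proof}

\begin{theorem}\label{thm:lower}
Let $L$ be Diophantine, and let $x$ have a nonzero component along each eigenvector of $L$. The bound
\begin{equation}\label{eq:lower}
J(x,v)-\Js(x)\ge\exp\big(-(2\kappa+o(1))T^{1+1/n}\big)
\end{equation}
holds in each of the following senses.

(a) Let $\mathcal V_T$, $T\ge1$, be affine spaces of correction sequences with $\dim\mathcal V_T\le pT$. They may depend on $(A,B,c_2)$ and $x$. There is a single problem \eqref{eq:family} for which \eqref{eq:lower} holds as $T\to\infty$, uniformly over $v\in\mathcal V_T$.

(b) Suppose a deterministic algorithm knows $(A,B,c_2)$ and $x$, evaluates $(f,c)$ at $T$ adaptively chosen points, and returns a correction sequence $v$. Then \eqref{eq:lower} holds for some problem \eqref{eq:family} with $g=g_\xi$, $\xi_\alpha\in\mathbb R^p$ and $\|\xi\|_2\le1$. The $o(1)$ term does not depend on the algorithm.
\end{theorem}

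\begin{proof}
Put $N=T+1$.

(a) Let the $\xi_\alpha\in\mathbb R^p$ be independent standard Gaussian vectors. Almost surely $|\xi_\alpha|=O(|\alpha|)$, so $g_\xi$ is entire. Since $pT<pN$, there is a unit vector $w\in\mathbb R^{pN}$ for which $\sum_{t<N}w_t'v_t$ is constant on $\mathcal V_T$. By Lemma~\ref{lem:sv}, applied to each of the $p$ components, $\sum_{t<N}w_t'v_t^*$ is Gaussian with variance at least $\varsigma_N^2$. Hence
\[
\Pr\Big\{\inf_{v\in\mathcal V_T}\|v-v^*\|_2\le\varsigma_N/T^2\Big\}\le T^{-2}.
\]
By the Borel--Cantelli lemma, almost surely this event occurs for only finitely many $T$. Now apply \eqref{eq:growth}.

(b) Run the algorithm with $g=0$. The range of $M_N'$ has dimension $N$, and $|M_N\xi|\ge\varsigma_N\|\xi\|_2$ on it. It contains a unit vector $\xi$ for which the scalar function $g_\xi$ vanishes at the $T$ queried states. The two problems with $g=\pm(g_\xi,0,\dots,0)$ give the same answers as $g=0$, and hence the same output $v$. Their optimal corrections are opposite and have norm at least $\varsigma_N$, so one of them is at distance at least $\varsigma_N$ from $v$. The functions $g_\xi$ with $\|\xi\|_2\le1$ are uniformly Lipschitz on bounded sets, so \eqref{eq:growth} applies with a uniform constant.
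\end{proof}

The corrections $\theta/d$ form a space of dimension $pT$. For the problem that part (a) provides, and with $b\log(1/\rho)\ge6\kappa$, the two theorems therefore give
\[
\lim_{T\to\infty}\frac{\log\big(J(x,\hat\theta/d)-\Js(x)\big)}{T^{1+1/n}}=-2\kappa .
\]

\subsection{Discussion}

\textit{Information used:} A Taylor terminal penalty whose degree grows with the horizon is another route to superexponential accuracy, but it requires derivatives of $f$ and $c$ of growing order. The gain, filter and weights in \eqref{eq:FH} require only $(A,B,c_2)$. They also do not depend on $j$ in the smooth case. For data that are $C^\infty$ near the origin, the single choice $b=2$ thus gives an error smaller than every exponential in the horizon.

\textit{Limitations:} Theorem~\ref{thm:main} concerns global minimizers of a possibly nonconvex program, and it bounds the size of that program. A solver simulates the stages repeatedly, so we do not claim to attain the evaluation count in Theorem~\ref{thm:lower}(b). The constants $C$, $T_0$ and $T_\beta(E)$ are not estimated, and the gain in the exponent shrinks as $n$ grows. Sharpness is not claimed for spectra that fail the Diophantine condition.

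\section{Examples}\label{sec:ex}

Take $n=p=1$, $A=B=1$ and $c_2=x^2+2u^2$. Then $P=2$, $K=-1/2$, $L=1/2$ and $2\kappa=\log2$. With $b=3$, problem \eqref{eq:FH} has $H=6T-1$ stages. For every analytic problem with these data that satisfies Assumption~\ref{as:1}, Theorem~\ref{thm:main} bounds both relative errors by
\[
2^{-(1-o(1))T^2}=2^{-(1/36-o(1))H^2}.
\]
Two such problems show that the earlier schemes do not reach this order.

\textit{Error of the value:} Fix $j\ge2$, let $\phi(x)=\epsilon x^{j+1}e^{-x^2}$, and take
\[
f=x+u,\qquad c=x^2+2u^2+\phi(x)-\phi(x+u).
\]
For small $\epsilon>0$ we have $c\ge c_2/2$, so the assumptions hold. The added terms telescope, and $\Js(x)=2x^2+\phi(x)$. The Riccati cost $2x^2$ is thus also the Taylor penalty of degree $j$. Using $u_t=-x_t/2$ in \eqref{eq:old} with horizon $H$ gives, for $x>0$,
\[
\Js(x)-J^H_\infty(x)\ge\phi(2^{-H}x)\sim\epsilon x^{j+1}2^{-(j+1)H}.
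\]
So neither \eqref{eq:old} nor a Taylor penalty of any fixed degree converges faster than exponentially on all analytic problems.

\textit{Error of the control:} Take \eqref{eq:family} with $g(y)=y^2$ and $x\ne0$, so that $v^*_t=4^{-t}x^2$. A control that switches to the LQR at time $H$ has $v_H=0$. By \eqref{eq:growth}, its excess cost is at least a positive constant times $16^{-H}$, however its first $H$ inputs are chosen.

\section{Conclusion}

For a stabilizable linearization, a coercive nondegenerate cost, and data analytic near the origin, a filter and a set of terminal weights computed from the LQR poles give a problem with $O(T)$ stages and error $O(\exp(-\gamma T^{1+1/n}))$, for any prescribed $\gamma<2\kappa$. For Diophantine spectra, no affine parametrization of the correction with the same dimension and the same information has a better worst-case constant. Computable horizon thresholds, the exact rate for resonant spectra, and the numerical behavior at moderate $T$ remain to be studied.

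\begin{thebibliography}{99}

\bibitem{MGC} M.~N.~G. Mohamed, R.~Goyal, and S.~Chakravorty, ``An optimal solution to infinite horizon nonlinear control problems,'' arXiv:2304.00375, 2023.

\bibitem{Granzotto} M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c, L.~Bu\c{s}oniu, and J.~Daafouz, ``Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees,'' arXiv:2606.23229, 2026.

\bibitem{Albrekht} E.~G. Al'brekht, ``On the optimal stabilization of nonlinear systems,'' \emph{J. Appl. Math. Mech.}, vol.~25, 1961.

\bibitem{Krener} A.~J. Krener, ``Adaptive horizon model predictive control and Al'brekht's method,'' arXiv:1904.00053, 2019.

\bibitem{Elias} P.~J. Elias, Q.~Sun, and N.~Motee, ``From Hamilton-Jacobi-Bellman to Riccati via Carleman: The scalar case,'' arXiv:2610.04873, 2026.

\bibitem{GR} L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

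\bibitem{KA} J.~K\"ohler and F.~Allg\"ower, ``Stability and performance in MPC using a finite-tail cost,'' arXiv:2101.04738, 2021.

\bibitem{MGC2} M.~N.~G. Mohamed, Abhijeet, A.~Sharma, R.~Goyal, and S.~Chakravorty, ``An optimal solution to infinite horizon nonholonomic and discounted nonlinear control problems,'' arXiv:2403.16979, 2024.

\bibitem{KP} K.~Kunisch and L.~Pfeiffer, ``The effect of the terminal penalty in receding horizon control for a class of stabilization problems,'' arXiv:1811.02426, 2018.

\bibitem{RKR} J.~A. Rossiter, B.~Kouvaritakis, and M.~J. Rice, ``A numerically robust state-space approach to stable-predictive control strategies,'' \emph{Automatica}, vol.~34, 1998.

\bibitem{Wang} L.~Wang, ``Discrete model predictive controller design using Laguerre functions,'' \emph{J. Process Control}, vol.~14, 2004.

\bibitem{MD} M.~Muehlebach and R.~D'Andrea, ``A method for reducing the complexity of model predictive control in robotics applications,'' arXiv:1903.07648, 2019.

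\bibitem{Ruelle} D.~Ruelle, ``Zeta-functions for expanding maps and Anosov flows,'' \emph{Invent. Math.}, vol.~34, 1976.

\bibitem{Fried} D.~Fried, ``The zeta functions of Ruelle and Selberg. I,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~19, 1986.

\bibitem{BJ} O.~F. Bandtlow and O.~Jenkinson, ``Explicit eigenvalue estimates for transfer operators,'' arXiv:0802.1638, 2008.

\bibitem{Sidi} A.~Sidi, \emph{Practical Extrapolation Methods}. Cambridge University Press, 2003.

\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski, \emph{Information-Based Complexity}. Academic Press, 1988.

\end{thebibliography}
\end{document}
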